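# ON THE RATE OF OUTER APPROXIMATION METHODS UNDER LINEAR PERTURBATIONS OF THE OBJECTIVE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A method of global optimization must find a good point and also prove that no much better point exists. Outer approximation methods do both by solving relaxed problems over a decreasing sequence of polyhedra that contain the feasible set. Their classical field of application is the problem

(P) Minimize $f(x)$, subject to $x\in D$,

with $f$ concave on $R^n$ and $D$ closed and convex.

Building on Kelley [11], Hoffman [9] and Thieu, Tam and Ban [19], Tuy [20] gave a general scheme of this kind. He proved that, under a condition on the cuts, all cluster points of the relaxed solutions are optimal when $D$ is compact ([20], Theorem 2.1). He extended this to unbounded $D$, assuming that a level surface of $f$ is bounded ([20], Theorem 4.1). The later versions known to us, from the monograph [10] to the recent paper [5], allow more general cuts or objectives, but give no rate of convergence.

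Rates are known for the different task of approximating all of a convex body. Here $O(\varepsilon^{-(n-1)/2})$ facets suffice (Dudley [8]), the constant can be taken exponential in $n$ ([15], [2]), and the exponent is attained by cutting off the farthest vertex [1]. For the worst instances of (P), no outer approximation method does better.

We show that these instances are exceptional. Following the idea of smoothed analysis [18], we replace $f$ by $f-\langle c,\cdot\rangle$. Smoothed bounds were obtained in [12] for low-rank quasi-concave minimization over integral polytopes and in [6] for local methods. Generic linear objectives on semialgebraic convex sets were studied in [4].

We assume throughout that $n\ge2$, that $D$ has an interior point, and that each cut removes a fixed fraction of the infeasibility of the current point. The first cutting rule of [20] always has this property, and so does the second in the bounded case under Slater's condition. The scheme itself is left unchanged. The results are as follows.

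1) Let $D$ be compact and let $c$ be uniformly distributed on a convex body of size $\sigma$. For $\varepsilon\le\sigma/\Lambda\le 1$, the mean number of iterations needed to reach infeasibility $\varepsilon$ is at most

$$C^n(\Lambda/\sigma)^{(n-1)/2}\log_2\frac{2\sigma}{\Lambda\varepsilon},$$

up to an explicit shape factor that can be absorbed in $C^n$ for suitably centred data. Here $\Lambda$ bounds the sensitivity of the optimal value to dilations of $D$. It is finite for every concave or locally Lipschitz $f$. No smoothness of $f$ or $D$ is required.

2) If $D$ is compact, $f$ is locally Lipschitz, and both are semialgebraic, then for almost every $c$ the lower bounds converge *linearly*. Without semialgebraicity, the error after $k$ steps is eventually at most $\exp(-k/\ln^2k)$.

3) For concave $f$ and almost every $c$, the rates in 2) hold on unbounded sets too, with no hypothesis on the level surfaces, as soon as one relaxed problem has a finite value. For Lipschitz $f$ this happens whenever the problem itself has a finite value.

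4) The dependence on $n$, $\sigma$ and $\varepsilon$ in 1) cannot be improved, apart from the constant $C$, by any choice of cuts.

These estimates count relaxed problems, not the work of solving them.

Section 2 describes the scheme and states the main theorem, which is proved in Section 3. Section 4 derives the rates for almost every objective. Unbounded sets are treated in Section 5, and lower bounds in Section 6.

## 2. THE SCHEME AND THE MAIN ESTIMATE

(compact constraint set)

We place the origin in the interior of $D$ and put

$$D^\circ=\{p:\langle p,x\rangle\le1\ \ \forall x\in D\},\qquad \gamma(x)=\max_{p\in D^\circ}\langle p,x\rangle ,$$

so that $D=\{\gamma\le1\}$. The volume of a set $A$ is written $|A|$, and $B$ is the Euclidean unit ball. A convex body is a compact convex set with nonempty interior.

In Sections 2–4, $D$ is compact and $f:R^n\to R\cup\{+\infty\}$ is any lower semicontinuous function that is finite somewhere on $D$. We consider

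$(P_c)$ Minimize $f_c(x)=f(x)-\langle c,x\rangle$, s.t. $x\in D$,

and write $v(c,t)=\min\{f_c(x):x\in(1+t)D\}$ and $v(c)=v(c,0)$. For $t\ge0$ the function $v(\cdot,t)$ is finite and concave, hence continuous. A number $\theta\in(0,1]$ is fixed from now on.

**ALGORITHM 1** ($D$ compact)

Take a polytope $S_1\supset D$. For $k=1,2,\dots$ proceed as follows.

a) Find a minimizer $x^k$ of $f_c$ over $S_k$. If $x^k\in D$, stop. Otherwise its *infeasibility* $d_k=\gamma(x^k)-1$ is positive.

b) Choose $p^k\in D^\circ$ with $\langle p^k,x^k\rangle\ge1+\theta d_k$, and put $S_{k+1}=S_k\cap\{x:\langle p^k,x\rangle\le1\}$. □

*Remark 2.1.* Step b) is a quantitative form of condition (\*) of [20]. Some such form is necessary, since (\*) allows any finite number of cuts to be arbitrarily shallow.

Method I of [20] (see also [21], [9]) takes a supporting hyperplane at $z^k=x^k/(1+d_k)$. It satisfies b) with $\theta=1$.

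For Method II, let $D=\{g\le0\}$, with $g$ finite and convex and $g(0)<0$. The cut is $\ell(x)\le0$, where $\ell(x)=\langle s,x\rangle-b$ is a minorant of $g$ that is exact at $x^k$. Then $|g(0)|\le b\le\ell(2x^k)\le g(2x^k)$. Convexity and $g(z^k)=0$ give $g(x^k)\ge|g(0)|d_k$. Hence $p^k=s/b$ satisfies b) with $\theta=|g(0)|/\max_{2S_1}g$.

We call a finite or infinite sequence of pairs $(x^k,p^k)$, with $d_k=\gamma(x^k)-1>0$, *admissible* for $(P_c)$ if

$$p^k\in D^\circ,\qquad\langle p^k,x^k\rangle\ge1+\theta d_k,\qquad\langle p^k,x^l\rangle\le1\quad(k<l),\tag{1}$$

$$f_c(x^k)\le v(c).\tag{2}$$

Every run of Algorithm 1 produces such a sequence. Let $T(c,\varepsilon)$ be the supremum, over all admissible sequences, of the number of terms with $d_k>\varepsilon$. Within $T(c,\varepsilon)+1$ iterations, every run therefore stops or reaches infeasibility at most $\varepsilon$, whatever $S_1$ and the tie-breaking may be. Each set $\{c:T(c,\varepsilon)\ge r\}$ is a projection of a σ-compact set, so $T(\cdot,\varepsilon)$ is measurable.

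We say that $(P_c)$ is *$\Lambda$-stable* if

$$v(c)-v(c,t)\le\Lambda t\qquad(0\le t\le 1/2),\tag{3}$$

and *stable* if this holds for some $\Lambda$. Since $f_c(x^k)\ge v(c,d_k)$, it then follows that

$$0\le v(c)-f_c(x^k)\le\Lambda d_k\qquad\text{whenever } d_k\le 1/2.\tag{4}$$

*Remark 2.2.* If $D\subset RB$ and $f$ has Lipschitz constant $L$ on $2D$, then (3) holds with $\Lambda=R(L+\|c\|)$. For $d_k\le1/2$ the feasible point $z^k$ then satisfies $f_c(z^k)-f_c(x^k)\le\Lambda d_k$, so its accuracy is certified.

If $f$ is finite and concave, then $v(c,t)=\min_{x\in D}f_c((1+t)x)$ is concave in $t$, and one may take $\Lambda=v(c)-v(c,1)$.

The value $+\infty$ allows further closed constraints to be kept in the relaxed problems, such as the reverse convex constraint in Section 7 of [20]. In that case stability is a real assumption.

For a convex body $Y$ of perturbations, put

$$\sigma=\max\{\langle c-c',x\rangle: c,c'\in Y,\ x\in D\},\qquad \mu=n!\,|D|\,|D^\circ|,\qquad\nu=\sigma^n|D^\circ|/|Y|.$$

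Let $Y_\Lambda$ be the closed set of those $c\in Y$ for which (3) holds. If $f$ is finite and concave, or locally Lipschitz, then $Y_\Lambda=Y$ for large $\Lambda$. The letter $C$ denotes constants that depend only on $\theta$ and may change from line to line.

**THEOREM 2.1.** *Let $D$ be a convex body with $0\in\operatorname{int}D$, and let $f$ be as above.*

*(i) For every $c$ and $0<\varepsilon\le1$,*
$$T(c,\varepsilon)\le C^n\mu\,\varepsilon^{-(n-1)/2}.$$

*(ii) For every convex body $Y$, every $\Lambda\ge\sigma$ and $0<\varepsilon\le\sigma/\Lambda$,*
$$\frac1{|Y|}\int_{Y_\Lambda}T(c,\varepsilon)\,dc\le C^n(\mu+\sqrt\nu\,)\Big(\frac\Lambda\sigma\Big)^{(n-1)/2}\log_2\frac{2\sigma}{\Lambda\varepsilon}.$$

Part (i) is the analogue, for this scheme, of the bounds in [15] and [2]. The main assertion is (ii).

We shall use two known inequalities. A convex body $K$ satisfies $|K-K|\le4^n|K|$ (Rogers and Shephard, see [17]). A convex body $M=-M$ satisfies $|M||M^\circ|\ge\pi^n/n!$ (the Bourgain–Milman inequality with the constant of Kuperberg [14]). Together they give

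$$|K|\cdot|(K-K)^\circ|\ge(\pi/4)^n/n!.\tag{5}$$

*Remark 2.3.* If $0$ is the centroid of $D$, the Blaschke–Santaló inequality [17] gives $\mu\le n!|B|^2\le(2\pi)^n$. Suppose also that $Y=\{c:|\langle c,x\rangle|\le\sigma/2\ \forall x\in D\}$. Then $Y\supset\frac\sigma2(D-D)^\circ$, and (5) gives $\nu\le(8/\pi)^n\mu\le16^n$. For such data the factors involving $\mu$ and $\nu$ can be absorbed in $C^n$, whatever the shape of $D$.

## 3. COUNTING THE CUTS

We surround the iterates having a given order of infeasibility by disjoint regions, each carrying a definite amount of a certain weight. We then bound the mean total weight by the Cauchy–Schwarz inequality.

The regions are shrunken Macbeath regions, reduced further according to the objective. The use of caps or Macbeath regions together with volume products comes from [15] and [2]. The change of variables in Lemma 3.1 is Klartag's [13].

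Let $Y$ be a convex body and $h:Y\to R$ a bounded, lower semicontinuous convex function. For $x\in R^n$ and $\eta>0$ define

$$g_x(y)=h(y)-\langle x,y\rangle-\min_{Y}\,(h-\langle x,\cdot\rangle),\qquad G_\eta(x)=\{y\in Y:g_x(y)\le\eta\}.$$

We call the compact convex sets $G_\eta(x)$ the *sections* of $h$.

**LEMMA 3.1.** $\displaystyle\int_{R^n}|G_\eta(x)|^2\,dx\le(2\pi e^3\eta/n)^n\,|Y|$.

*Proof.* Put $t=\eta/n$ and $Z(x)=\int_Ye^{-g_x(y)/t}dy$. Then $Z(x)\ge e^{-n}|G_\eta(x)|$. Let $b(x)$ and $A(x)$ be the mean and the covariance matrix of the probability density $e^{-g_x/t}/Z(x)$ on $Y$.

The map $b$ is the gradient of $t\ln\int_Ye^{(\langle x,y\rangle-h(y))/t}dy$. Its derivative $b'=A/t$ is positive definite. So $b$ maps $R^n$ injectively into $Y$, and $\int\det b'\,dx\le|Y|$.

The density is at most $1/Z(x)$, so its entropy is at least $\ln Z(x)$. The entropy of any density with covariance $A$ is at most $\frac12\ln((2\pi e)^n\det A)$ ([7], Theorem 8.6.5). Therefore

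$$|G_\eta(x)|^2\le e^{2n}Z(x)^2\le(2\pi e^3t)^n\det b'(x),$$

and it remains to integrate. □

**LEMMA 3.2.** *(a) If $\langle u,y'-y\rangle\le\omega$ for all $y,y'\in Y$, then $G_\eta(x)\subset G_{\eta+\omega}(x+u)$.*

*(b) If $\langle u,y'-y\rangle\le\eta$ for all $y,y'\in G_\eta(x)$, then $G_\eta(x)\subset G_{2\eta}(x+u)$.*

*Proof.* We have

$$g_{x+u}(y)=\max_{y'\in Y}\,[\,g_x(y)-g_x(y')+\langle u,y'-y\rangle\,],$$

which gives (a). For (b), let $y\in G_\eta(x)$. If $y'\in G_\eta(x)$, the bracket is at most $2\eta$. Otherwise $g_x(y')=s\eta$ with $s>1$. Take $y^0$ with $g_x(y^0)=0$. By convexity $y^0+(y'-y^0)/s\in G_\eta(x)$, so $\langle u,y'-y^0\rangle\le s\eta$. Since also $\langle u,y^0-y\rangle\le\eta$, the bracket is again at most $2\eta$. □

Let $N(c,\delta)$ be the supremum, over all admissible sequences, of the number of terms with $\delta<d_k\le2\delta$. It is measurable in $c$ for the same reason as $T$.

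**LEMMA 3.3.** *Let $0<\delta\le1/4$, let $Y$ be a convex body and let $\Lambda\ge\sigma$. Then*

$$N(c,\delta)\le C^n\sqrt\mu\;\delta^{-(n-1)/2}\qquad\text{for every }c\in R^n,\tag{6}$$

$$\frac1{|Y|}\int_{Y_\Lambda}N(c,\delta)\,dc\le C^n\sqrt\nu\,(\Lambda/\sigma)^{(n-1)/2}.\tag{7}$$

*Proof.* Put $\eta=2\Lambda\delta$ and $\lambda=\theta/6$. Let $G$ denote the sections of $h=-v(\cdot,2\delta)$ on $Y$, and let

$$U=\{x:1\le\gamma(x)\le1+5\delta/2\}.$$

*1) The weight.* Let $H$ be the support function of $D$. For $x\in U$ put

$$E(x)=\{q:(1+3\delta)H(q)-\langle q,x\rangle\le\eta\}.$$

Since $\langle q,x\rangle\le\gamma(x)H(q)$, the left side of this inequality is at least $\delta H(q)/2$. Thus $E(x)$ is a convex body containing $0$, and $2E(x)\subset8\Lambda D^\circ$.

On $\tilde Y=Y+8\Lambda D^\circ$ define

$$\tilde h(y)=\min\{h(c)+(1+3\delta)H(q):\ c\in Y,\ q\in8\Lambda D^\circ,\ c+q=y\}.$$

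This function is convex, bounded and lower semicontinuous. Denote its sections by $\tilde G$, and put $W(x)=|\tilde G_{4\eta}(x)|$.

For $x\in U$ the minimum of $(1+3\delta)H-\langle x,\cdot\rangle$ is $0$. Hence $\tilde h-\langle x,\cdot\rangle$ and $h-\langle x,\cdot\rangle$ have the same minimum, and

$$G_{2\eta}(x)+2E(x)\subset\tilde G_{4\eta}(x)\qquad(x\in U).\tag{8}$$

Because $Y-Y\subset\sigma D^\circ\subset\Lambda D^\circ$, we have $|\tilde Y|\le(9\Lambda)^n|D^\circ|$. Lemma 3.1 now gives

$$\int_{R^n} W^2\,dx\le(C\eta\Lambda/n)^n|D^\circ|.\tag{9}$$

*2) The regions.* Take an admissible sequence and keep only the terms with $\delta<d_k\le2\delta$. These points $x^k$ lie in $U$. Put

$$K_k=G_\eta(x^k)+E(x^k),\qquad R_k=x^k+\lambda\eta\,(K_k-K_k)^\circ .$$

Let $x=x^k+u\in R_k$. The set $K_k-K_k$ contains $G_\eta(x^k)-G_\eta(x^k)$, so Lemma 3.2(b) gives

$$G_\eta(x^k)\subset G_{2\eta}(x).\tag{10}$$

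It also contains $\pm E(x^k)$, so

$$|\langle q,u\rangle|\le\lambda\eta\qquad(q\in E(x^k)).\tag{11}$$

For $p\in D^\circ$ write $s_p(x)=1+3\delta-\langle p,x\rangle$. Then $s_p(x^k)\ge\delta$ and $\eta p/s_p(x^k)\in E(x^k)$. By (11),

$$(1-\lambda)s_p(x^k)\le s_p(x)\le(1+\lambda)s_p(x^k).\tag{12}$$

Minimizing over $p$ gives $5\delta/6\le1+3\delta-\gamma(x)\le7\delta/3$. Hence $R_k\subset U$.

The regions are pairwise disjoint. Indeed, for $k<l$ and $p=p^k$, (1) gives $s_p(x^k)\le(3-\theta)\delta$ and $s_p(x^l)\ge3\delta$. Since $(1+\lambda)(3-\theta)<3(1-\lambda)$, (12) excludes a common point of $R_k$ and $R_l$.

Finally, (11) shows that $E(x^k)\subset2E(x)$ for $x\in R_k$. Together with (10) and (8), this gives $W\ge|K_k|$ on $R_k$. By (5),

$$\int_{R_k}W\,dx\ge|K_k||R_k|\ge\frac1a,\qquad\text{where } a=n!\Big(\frac4{\pi\lambda\eta}\Big)^n.\tag{13}$$

*3) Proof of (6).* So far only (1) has been used, so $N(c,\delta)\le a\int_UW\,dx$ for every $c$. We have $|U|\le C^n\delta|D|$. By Cauchy–Schwarz and (9),

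$$N(c,\delta)\le C^n\,\frac{n!}{n^{n/2}}\Big(\frac\Lambda\eta\Big)^{n/2}\big(\delta|D||D^\circ|\big)^{1/2}.$$

This implies (6), because $n!/n^{n/2}\le\sqrt{n!}$.

*4) Proof of (7).* Let $c\in Y_\Lambda$. Since $x^k\in(1+2\delta)D$, we have $h(y)-\langle x^k,y\rangle\ge-f(x^k)$ for all $y$. By (2) and (3),

$$g_{x^k}(c)\le f_c(x^k)-v(c,2\delta)\le v(c)-v(c,2\delta)\le\eta .$$

By (10), it follows that $c\in G_{2\eta}(x)$ for all $x\in R_k$. So (13) gives

$$N(c,\delta)\le a\int_{\{x\in U:\ c\in G_{2\eta}(x)\}}W(x)\,dx .$$

Integrating over $c$, we obtain

$$\int_{Y_\Lambda}N(c,\delta)\,dc\le a\int_UW(x)\,|G_{2\eta}(x)|\,dx\le a\Big(\int W^2dx\Big)^{1/2}\Big(\int_U|G_{2\eta}(x)|^2dx\Big)^{1/2}.\tag{14}$$

The last integral is small because $U$ is thin. Write $x=\rho z$ with $z\in\partial D$, so that $dx$ is the product of $\rho^{n-1}d\rho$ and a measure on $\partial D$. Put $\beta=2\eta/\sigma\ge4\delta$. For $\rho\in[1,1+5\delta/2]$ and $\rho'\in[1,1+\beta]$ we have $|\rho-\rho'|\sigma\le2\eta$. Lemma 3.2(a) therefore gives $G_{2\eta}(\rho z)\subset G_{4\eta}(\rho'z)$. Average over $\rho'$, use $\rho\le2$ and $\rho'\ge1$, and apply Lemma 3.1:

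$$\int_U|G_{2\eta}(x)|^2dx\le2^{n-1}\frac{5\delta}{2\beta}\int_{R^n}|G_{4\eta}(x)|^2dx\le\frac\sigma\Lambda\Big(\frac{C\eta}n\Big)^n|Y|.$$

When this and (9) are inserted in (14), the powers of $\eta$ cancel:

$$\frac1{|Y|}\int_{Y_\Lambda}N(c,\delta)\,dc\le C^n\,\frac{n!}{n^n}\,\Lambda^{n/2}\Big(\frac\sigma\Lambda\Big)^{1/2}\Big(\frac{|D^\circ|}{|Y|}\Big)^{1/2}.$$

This implies (7). □

**LEMMA 3.4.** *We have $\mu\ge(\pi/4)^n$, and $T(c,1/2)\le C^n\mu$ for every $c$.*

*Proof.* Let $M=(D^\circ-D^\circ)^\circ\subset D\cap(-D)$. By (5), $1\le|D|/|M|\le(4/\pi)^n\mu$.

For the terms with $d_k>1/2$, put $w^k=x^k/\langle p^k,x^k\rangle$. By (1), $\gamma(w^k)\le1/\theta$, and for $k<l$,

$$\langle p^k,w^k-w^l\rangle\ge1-\frac1{1+\theta/2}\ge\frac\theta3 .$$

Hence the sets $w^k+(\theta/7)M$ are disjoint, and they lie in $(2/\theta)D$. Their number is at most $(14/\theta^2)^n|D|/|M|$. □

*Proof of Theorem 2.1.* With $J=\lceil\log_2(1/\varepsilon)\rceil$ we have

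$$T(c,\varepsilon)\le T(c,1/2)+\sum_{j=2}^JN(c,2^{-j}).\tag{15}$$

By Lemma 3.4, $\sqrt\mu\le C^n\mu$. The bounds (6) form a geometric progression with ratio at least $\sqrt2$. So the right side of (15) is at most $C^n\mu\,\varepsilon^{-(n-1)/2}$, which proves (i).

For (ii), let $J_0=\lceil\log_2(\Lambda/\sigma)\rceil$. In the same way, the first term of (15) and the terms with $j\le J_0$ contribute at most $C^n\mu(\Lambda/\sigma)^{(n-1)/2}$. There remain at most $J-J_0\le\log_2(2\sigma/(\Lambda\varepsilon))$ terms, and we apply (7) to each. □

## 4. RATES FOR ALMOST EVERY OBJECTIVE

Theorem 2.1(ii) concerns a mean value at a given accuracy. We now fix $c$ and follow the process indefinitely. A function is called semialgebraic if its epigraph is a semialgebraic set.

**THEOREM 4.1.** *Let $D$ and $f$ be as in Theorem 2.1. For almost every $c\in R^n$, Problem $(P_c)$ has exactly one optimal solution, and the points $x^k$ of every infinite admissible sequence converge to it.*

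*Moreover, the following holds for almost every $c$ at which $(P_c)$ is stable. Let $(x^k,p^k)$, $k\ge k_0$, be an infinite admissible sequence with $f_c(x^k)$ nondecreasing, for instance an infinite run of Algorithm 1. Then:*

*(i) $0\le v(c)-f_c(x^k)\le\exp(-k/\ln^2k)$ for all large $k$.*

*(ii) If $f$ and $D$ are semialgebraic, then $T(c,\varepsilon)=O(\ln(1/\varepsilon))$ as $\varepsilon\to0$, and there is $\alpha>0$, independent of the sequence, such that $v(c)-f_c(x^k)\le e^{-\alpha k}$ for all large $k$.*

*Proof.* Every optimal solution of $(P_c)$ is a subgradient at $c$ of the finite convex function $-v$. This function is differentiable almost everywhere ([16], Theorem 25.5), which gives uniqueness. By Theorem 2.1(i), $d_k\to0$. So $\{x^k\}$ is bounded and its cluster points lie in $D$. They are optimal by (2) and lower semicontinuity.

The stable vectors $c$ are covered by countably many sets $Y_\Lambda$, with $Y$ a ball and $\Lambda\ge\sigma$. We fix one of them.

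Suppose that $J\ge1$ and $T(c,2^{-J})\le k-k_0$. Then some $i\in[k_0,k]$ has $d_i\le2^{-J}$. By (4) and monotonicity,

$$v(c)-f_c(x^k)\le\Lambda2^{-J}.\tag{16}$$

(i) By Theorem 2.1, the function $\sum_{i\ge1}2^{-i}i^{-3/2}\,T(c,2^{-2^i})$ is integrable over $Y_\Lambda$, hence finite almost everywhere. Since $T$ is monotone in $\varepsilon$, for almost every $c\in Y_\Lambda$ we get

$$T(c,2^{-J})=O\big(J(\ln J)^{3/2}\big).$$

For $J=\lceil3k/\ln^2k\rceil$ this is $o(k)$, and (16) gives the assertion.

(ii) By (7) and Fatou's lemma, $\liminf_jN(c,2^{-j})<\infty$ for almost every $c\in Y_\Lambda$. Fix such a $c$ and an integer $r$ exceeding this lower limit. Put

$$\Delta=\{\delta\in(0,1/4]:N(c,\delta)\ge r\}.$$

A number $\delta\in(0,1/4]$ belongs to $\Delta$ exactly when there exist $r$ pairs $(x^k,p^k)$ satisfying (1), (2) and $\delta<d_k\le2\delta$. By the Tarski–Seidenberg theorem [3], $\Delta$ is semialgebraic, so it is a finite union of points and intervals.

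The set $\Delta$ omits infinitely many of the numbers $2^{-j}$. It must therefore omit a whole interval $(0,\delta_0)$. By (15) and (6), $T(c,2^{-J})\le rJ+O(1)$. It remains to take $J=\lfloor k/(2r)\rfloor$ in (16). □

By Remark 2.2, stability is automatic for finite concave $f$ and for locally Lipschitz $f$. We do not know whether (ii) holds without semialgebraicity.

## 5. CASE WHERE THE CONSTRAINT SET MAY BE UNBOUNDED

Now let $f$ be finite and concave on $R^n$, and let $D$ be closed and convex with $0\in\operatorname{int}D$. Write $v(c)=\inf_Df_c$. The set $D^\circ$ is still compact, and the recession cone of $D$ is $\operatorname{rec}D=\{\gamma=0\}$.

We use the recession function

$$f^\infty(u)=\lim_{t\to\infty}\frac{f(x+tu)-f(x)}t\in[-\infty,\infty).$$

It is independent of $x$, positively homogeneous and superadditive, and $f(x+u)\ge f(x)+f^\infty(u)$. The function $f$ is unbounded below on a halfline of direction $u$ exactly when $f^\infty(u)<0$. If $f$ is Lipschitz on $R^n$, then $f^\infty$ is finite and continuous (see [16], Sections 8 and 10).

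A polyhedron is the sum of a polytope and its recession cone. So on a polyhedron either $f_c$ attains its minimum, or some recession direction $u$ has $f_c^\infty(u)<0$. The second algorithm of [20] thus takes the following form.

**ALGORITHM 2** ($D$ closed)

Take a polyhedron $S_1\supset D$. For $k=1,2,\dots$ proceed as follows.

a) If $f_c$ is bounded below on $S_k$, perform an iteration of Algorithm 1.

b) Otherwise choose a unit vector $u^k\in\operatorname{rec}S_k$ with $f_c^\infty(u^k)<0$. If $u^k\in\operatorname{rec}D$, stop. If not, choose $p^k\in D^\circ$ with $\langle p^k,u^k\rangle=\gamma(u^k)$, and put $S_{k+1}=S_k\cap\{x:\langle p^k,x\rangle\le1\}$. □

**THEOREM 5.1.** *Let $f$ and $D$ be as above. For almost every $c$, every run of Algorithm 2 has the following properties.*

*(i) If case a) occurs at least once, then $(P_c)$ has exactly one optimal solution. Either the run stops at this solution, or $x^k$ converges to it and*
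$$0\le v(c)-f_c(x^k)\le\exp(-k/\ln^2k)\qquad\text{for all large }k.$$
*If $f$ and $D$ are semialgebraic, the right side can be replaced by $e^{-\alpha k}$ for some $\alpha>0$.*

*(ii) If $f$ is Lipschitz on $R^n$ and $v(c)>-\infty$, then case a) does occur.*

*(iii) Let $f$ be Lipschitz on $R^n$ and $v(c)=-\infty$. Suppose each $u^k$ minimizes $f_c^\infty$ over the unit vectors of $\operatorname{rec}S_k$. Then the last $u^k$ of a finite run, and every cluster point of $\{u^k\}$ in an infinite run, is the direction of a halfline in $D$ on which $f_c$ is unbounded below.*

We first prove two lemmas.

**LEMMA 5.1.** *Suppose that, along a subsequence, either $y^k=u^k\to u$, or $\|x^k\|\to\infty$ and $y^k=x^k/\|x^k\|\to u$. Then $u\in\operatorname{rec}D$.*

*Proof.* For $l>k$ we have $\langle p^k,u^l\rangle\le0$ in the first case and $\langle p^k,x^l\rangle\le1$ in the second. In the limit, $\langle p^k,u\rangle\le0$. In both cases $\langle p^k,y^k\rangle\ge\theta\gamma(y^k)$. As $D^\circ$ is bounded,

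$$\theta\gamma(y^k)\le\langle p^k,y^k-u\rangle\to0 .$$

Hence $\gamma(u)=0$. □

**LEMMA 5.2.** *Suppose that*

$$f_c^\infty(u)>0\qquad\text{for all }u\in\operatorname{rec}D,\ u\ne0.\tag{17}$$

*If case a) occurs at iteration $k_0$, then the points $x^k$, $k\ge k_0$, form a bounded set.*

*Proof.* Write $S_{k_0}=\Pi+\Gamma$, with $\Pi$ a polytope and $\Gamma=\operatorname{rec}S_{k_0}$. Then $f_c^\infty\ge0$ on $\Gamma$. Write $x^k=a^k+w^k$ with $a^k\in\Pi$ and $w^k\in\Gamma$. The inequalities

$$f_c(0)\ge f_c(x^k)\ge\min_\Pi f_c+f_c^\infty(w^k)$$

show that $f_c^\infty(w^k)$ is bounded.

Suppose that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to u$ along a subsequence. Then $\hat w^k=w^k/\|w^k\|\to u\in\Gamma$, and $f_c^\infty(\hat w^k)\to0$.

For large $k$ we have $\hat w^k-u/2\in\Gamma$. Indeed, $\Gamma$ is defined by finitely many homogeneous linear inequalities. Those active at $u$ hold because they hold at $\hat w^k$, and the others hold because $\hat w^k-u/2\to u/2$.

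Superadditivity now gives $f_c^\infty(\hat w^k)\ge f_c^\infty(u)/2$. The right side is positive by Lemma 5.1 and (17), a contradiction. □

*Proof of Theorem 5.1.* The set

$$\Omega=\{c:\langle c,u\rangle\le f^\infty(u)\ \ \forall u\in\operatorname{rec}D\}$$

is closed and convex, so its boundary has measure zero. If $v(c)>-\infty$, then $c\in\Omega$. If $c\in\operatorname{int}\Omega$, then (17) holds. We discard $\partial\Omega$, together with the exceptional sets of Theorem 4.1 for the convex bodies $D_\rho=D\cap\rho B$, $\rho=1,2,\dots$.

(i) Here $v(c)>-\infty$, so (17) holds. Two distinct optimal solutions would both be optimal over some $D_\rho$, which has been excluded. A finite run ends with an optimal solution.

Let the run be infinite. By Lemma 5.2, all $x^k$ lie in some $\rho B$. The gauge of $D_\rho$ is $\max(\gamma,\|\cdot\|/\rho)$, which equals $\gamma$ at each $x^k$. Furthermore $p^k\in D^\circ\subset D_\rho^\circ$, and

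$$f_c(x^k)\le v(c)\le\min_{D_\rho}f_c .$$

So the pairs $(x^k,p^k)$ are admissible for the problem over $D_\rho$, which is stable by Remark 2.2. By Theorem 4.1, $x^k$ converges to a point of $D_\rho$. Its value is at most $v(c)$, so it solves $(P_c)$. The rates follow from the same theorem.

(ii) Let $c\in\operatorname{int}\Omega$. By (17), the run cannot stop in case b). If b) occurred forever, a cluster point $u$ of $\{u^k\}$ would lie in $\operatorname{rec}D$ by Lemma 5.1. By continuity it would satisfy $f_c^\infty(u)\le0$, contrary to (17).

(iii) The proof of (ii) shows that $v(c)>-\infty$ on $\operatorname{int}\Omega$. Hence $c\notin\Omega$, and there is a unit vector $\bar u\in\operatorname{rec}D$ with $f_c^\infty(\bar u)<0$. Since $\bar u\in\operatorname{rec}S_k$, we have $f_c^\infty(u^k)\le f_c^\infty(\bar u)$ for all $k$. The claim follows from the stopping rule, Lemma 5.1 and continuity. □

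*Remark 5.1.* Theorem 4.1 of [20] assumes that $\{f=\alpha\}$ is bounded for some $\alpha<f(0)$. As $n\ge2$, the function $f-\alpha$ then has constant sign outside a large ball. By concavity, $f$ is either constant or unbounded below on every halfline. That theorem therefore covers no problem with an unbounded feasible set, a nonconstant objective and a finite optimal value. Parts (i) and (ii) above apply to problems of this kind.

*Remark 5.2.* The exceptional set cannot be omitted in (i), even if only convergence of the lower bounds is wanted. In the plane, take

$$D=\{(s,t):|s|<1,\ t\ge(1-s^2)^{-1}-2\},\qquad S_1=\{|s|\le2,\ t\ge-1\},$$

with $f=-s$ and $c=0$. No cut of Method I is vertical, so every $S_k$ contains points $(2,t)$. All the lower bounds equal $-2$, whereas $v(0)=-1$.

Nor can the Lipschitz condition be omitted in (ii). For $f=t-s^2$ and $D=\{t\ge2s^2-1\}$, the value $v(c)$ is finite for all small $c$. But every polyhedron containing $D$ has a recession direction with $s\ne0$, and $f_c$ is unbounded below along it.

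## 6. LOWER BOUNDS FOR ARBITRARY CUTS

The following bounds concern the final polyhedron only. They therefore apply to every rule for choosing the cuts, including rules that know the solution in advance.

**THEOREM 6.1.** *Let $D=B$, $f(x)=-\|x\|$ and $\varepsilon>0$. Let $S\supset D$ be defined by $m$ linear inequalities, and suppose that $\inf_Sf_c\ge v(c)-\varepsilon$. Put $r=\|c\|$.*

*(i) If $r=0$, then $m\ge(2\varepsilon)^{-(n-1)/2}$.*

*(ii) If $\varepsilon<r\le1/16$, then $m\ge\frac{n-1}2\,(36r)^{-(n-1)/2}\ln(r/\varepsilon)$.*

*Proof.* We may assume that $c=(0,\dots,0,r)$. Moving the hyperplanes towards $B$, we may also assume that $S=\{x:\langle p^i,x\rangle\le1,\ i=1,\dots,m\}$ with $\|p^i\|=1$. Note that $v(c)=-1-r$.

For $y$ in the unit ball of $R^{n-1}$, put $u=(y,\sqrt{1-\|y\|^2})$ and $s=\max_i\langle p^i,u\rangle$. Since $f_c$ is bounded below on $S$, we have $s>0$. Then $u/s\in S$, so $(1+\langle c,u\rangle)/s\le1+r+\varepsilon$. Therefore

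$$1-s\le r-\langle c,u\rangle+\varepsilon\le r\|y\|^2+\varepsilon .$$

Let $y^i$ consist of the first $n-1$ coordinates of $p^i$. Since $\|p^i-u\|^2=2(1-\langle p^i,u\rangle)$, for each $y$ there is an $i$ with

$$\|y-y^i\|^2\le2(r\|y\|^2+\varepsilon).\tag{18}$$

If $r=0$, then $m$ balls of radius $\sqrt{2\varepsilon}$ cover the unit ball of $R^{n-1}$. Comparing volumes gives (i).

For (ii), give the annulus $\sqrt{\varepsilon/r}\le\|y\|\le1$ the measure $\|y\|^{1-n}dy$. Its total mass is $\frac{n-1}2\,\omega\ln(r/\varepsilon)$, where $\omega$ is the volume of the unit ball of $R^{n-1}$.

On the annulus, (18) implies $\|y-y^i\|\le2\sqrt r\,\|y\|\le\|y\|/2$. It follows that $\frac23\|y^i\|\le\|y\|\le2\|y^i\|$ and $\|y-y^i\|\le4\sqrt r\,\|y^i\|$. So the points satisfying (18) for a given $i$ have mass at most $\omega(6\sqrt r)^{n-1}$. Comparing masses gives (ii). □

*Remark 6.1.* In this example take $Y=(\sigma/2)B$ with $\sigma\le1/8$, and $\Lambda=2$. Then $Y_\Lambda=Y$, $\mu\le(2\pi)^n$ and $\nu=2^n$.

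Start Algorithm 1 from a simplex, and let $\varepsilon<\sigma/8$. By (4), some $S_k$ with at most $T(c,\varepsilon)+n+1$ inequalities gives a lower bound within $2\varepsilon$ of $v(c)$. Consequently

$$T(0,\varepsilon)+n+1\ge(4\varepsilon)^{-(n-1)/2}.$$

Likewise, for all $c\in Y$ with $\|c\|\ge\sigma/4$, which make up at least three quarters of $Y$,

$$T(c,\varepsilon)+n+1\ge\tfrac12(18\sigma)^{-(n-1)/2}\ln\frac\sigma{8\varepsilon}.$$

Thus both parts of Theorem 2.1 are sharp, apart from the numerical constants and the $n+1$ initial inequalities. For $c=0$ the error at step $k$ is at least $\frac12(n+k)^{-2/(n-1)}$. The exceptional set in Theorem 4.1 is therefore needed even for semialgebraic data.

## REFERENCES

1. Ç. Ararat, F. Ulus, M. Umer. *Convergence analysis of a norm minimization-based convex vector optimization algorithm.* arXiv:2302.08723.
2. S. Arya, G. D. da Fonseca, D. M. Mount. *Economical convex coverings and applications.* Proc. ACM–SIAM Symposium on Discrete Algorithms, 2023.
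3. J. Bochnak, M. Coste, M.-F. Roy. *Real algebraic geometry.* Springer, 1998.
4. J. Bolte, A. Daniilidis, A. S. Lewis. *Generic optimality conditions for semialgebraic convex programs.* Math. Oper. Res. 36 (2011), 55–70.
5. A. Brojatsch, B. Harrach, J. Wagner. *A globally convergent EIT reconstruction algorithm based on low-dimensional concave autoencoder parametrization.* arXiv:2612.28969.
6. D. Cortild, C. Cartis. *From worst-case to smoothed complexity in continuous optimization.* arXiv:2611.14282.
7. T. M. Cover, J. A. Thomas. *Elements of information theory.* 2nd ed., Wiley, 2006.
8. R. M. Dudley. *Metric entropy of some classes of sets with differentiable boundaries.* J. Approx. Theory 10 (1974), 227–236.
9. K. L. Hoffman. *A method for globally minimizing concave functions over convex sets.* Math. Programming 20 (1981), 22–32.
10. R. Horst, H. Tuy. *Global optimization: deterministic approaches.* 3rd ed., Springer, 1996.
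11. J. E. Kelley. *The cutting-plane method for solving convex programs.* J. Soc. Indust. Appl. Math. 8 (1960), 703–712.
12. J. A. Kelner, E. Nikolova. *On the hardness and smoothed complexity of quasi-concave minimization.* Proc. IEEE Symposium on Foundations of Computer Science, 2007.
13. B. Klartag. *On convex perturbations with a bounded isotropic constant.* Geom. Funct. Anal. 16 (2006), 1274–1290.
14. G. Kuperberg. *From the Mahler conjecture to Gauss linking integrals.* Geom. Funct. Anal. 18 (2008), 870–892.
15. M. Naszódi, F. Nazarov, D. Ryabogin. *Fine approximation of convex bodies by polytopes.* arXiv:1705.01867.
16. R. T. Rockafellar. *Convex analysis.* Princeton University Press, 1970.
17. R. Schneider. *Convex bodies: the Brunn–Minkowski theory.* 2nd ed., Cambridge University Press, 2014.
18. D. A. Spielman, S.-H. Teng. *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time.* J. ACM 51 (2004), 385–463.
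19. T. V. Thieu, B. T. Tam, V. T. Ban. *An outer approximation method for globally minimizing a concave function over a compact convex set.* Acta Math. Vietnam. 8 (1983).
20. H. Tuy. *On outer approximation methods for solving concave minimization problems.* Acta Math. Vietnam. 8, No. 2 (1983).
21. A. F. Veinott. *The supporting hyperplane method for unimodal programming.* Oper. Res. 15 (1967), 147–152.
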